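# Fixed-Gain Linear Active Average Consensus and Its Accuracy Limit over Directed Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, within a factor of two, how accurately identical linear time-invariant agents can solve the active average consensus problem over directed rings. The agents have any finite order, and their gains may depend on their active or passive mode but not on the ring size. We assume that messages are not forwarded instantaneously and that no ring with an active agent has an exponentially growing solution. Let each message contain $m$ scalars, let the constant inputs lie in $[-1,1]$, and let at least a fraction $1/g$ of the agents be active. For every integer $g>\kappa$, the worst-case asymptotic error is at least $\big((\sqrt g-\sqrt\kappa)/(\sqrt g+\sqrt\kappa)\big)^m$. Here $\kappa$ is the ratio of the largest to the smallest per-hop delay of the signals that circulate without attenuation. We show that $\kappa$ stays bounded as $g$ grows. Hence, when the active set is unrestricted, no algorithm in this class has a smaller worst-case error than the constant output zero. We also construct an algorithm whose error is at most twice the lower bound, and we derive consequences for containment control and distributed optimization.

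## I. Introduction

We study how far the guarantees of dynamic active average consensus extend beyond undirected networks. In this problem only the active agents hold reference inputs, and every agent must find their average without knowing who is active. Chung and Kia [1] gave a linear continuous-time solution that needs no information about the graph. For constant inputs and a fixed active set, its error vanishes over every connected undirected graph [1, Theorem 3]. Their earlier method [2] handles weight-balanced digraphs, but it divides the output of one consensus filter by that of another, and the denominator can cross zero. We ask whether a linear algorithm can handle weight-balanced digraphs as well.

Neither passive agents nor one-way links are an obstacle on their own. Passive agents are accommodated over undirected graphs in [1], [3]. Averages with positive weights can be computed over strongly connected weight-balanced digraphs [4], [5]. When the two features are combined, the negative results known to us concern particular algorithms. Gharesifard and Cortés [6] showed that a saddle-point flow, which agrees with the algorithm of [1] for constant inputs, can fail over weight-balanced digraphs. They restored convergence with a gain tuned to the graph. Divergent examples for particular discrete-time methods appear in [7]. Tegling, Bamieh and Sandberg [8] showed that standard second-order consensus with fixed gains is unstable over large directed rings. These results leave open whether more states, more messages, or different dynamics for passive agents remove the need for tuning. The general impossibility result of [9] concerns agents that do not know their out-degree, so it does not apply to rings.

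In this paper, we answer the question for identical finite-dimensional linear time-invariant agents that do not forward messages instantaneously. If such an algorithm has no exponentially growing solution over any directed ring with an active agent, then its worst-case asymptotic error for inputs in $[-1,1]$ is at least one. This holds in continuous and discrete time, even with a prescribed initialization. Informally, a conserved signal weights each agent by the time it spends there, and a passive agent cannot relay it in zero time.

Our second contribution is a nearly exact trade-off within the same class. Suppose that a fraction $1/g$ of the agents is known to be active, and that the per-hop delays of unattenuated signals differ by a factor of at most $\kappa<g$. With $m$ scalars per message, the optimal error lies between $\gamma^m$ and $2\gamma^m$, where
$$
\gamma=\frac{\sqrt g-\sqrt\kappa}{\sqrt g+\sqrt\kappa}.
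$$
The lower bound uses rings with one dense and one sparse arc of active agents. As these rings grow, the steady-state output tends to a rational function of the ratio of the two populations. Stability keeps the poles of this function away from the pole of the true average.

## II. Notations and Preliminaries

We let $\mathbb C_+$ denote the open right half-plane and $\rho(\cdot)$ the spectral radius. In continuous time, $\mathcal Dx=\dot x$ and $\hat x$ is the Laplace transform. In discrete time, $\mathcal Dx(t)=x(t+1)-x(t)$ and $\hat x(s)=\sum_{t\ge0}x(t)(1+s)^{-t-1}$. In both cases, $\widehat{\mathcal Dx}=s\hat x-x(0)$ and $\hat 1=1/s$. Also, $\mathcal Dx=Ax$ has an exponentially growing solution if $A$ has an eigenvalue in $\mathbb C_+$. If $x$ is real and bounded and $\hat x$ is rational, then $\bar x=\lim_{s\to0}s\hat x(s)$ exists and lies between $\liminf x(t)$ and $\limsup x(t)$.

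We use the following published results.

**(F1)** If $X(s)$ is an analytic matrix function, then $\log\rho(X(s))$ is subharmonic, possibly identically $-\infty$ (Vesentini's theorem, see [10]).

**(F2)** Let $H(\alpha,\beta,\nu)$ be a real homogeneous polynomial of degree $d$ with $H(0,0,1)=1$. Suppose that all its roots in $\nu$ are real whenever $\alpha,\beta$ are real. Then $H=\det(\nu I+\alpha D_1+\beta D_2)$ for some real symmetric $d\times d$ matrices $D_1,D_2$ [11], [12].

An *exponential polynomial* is a finite sum
$$
Q(a,b)=\sum\lambda^a\lambda'^{\,b}\,q_{\lambda,\lambda'}(a,b)
$$
over distinct pairs of nonzero complex *bases*, where the $q_{\lambda,\lambda'}$ are polynomials. These polynomials are determined by the values of $Q$ at all large integers $a,b$. We write $q^{[j]}$ for the homogeneous part of $q$ of degree $j$. A *return sequence* for finitely many numbers $\lambda$ of modulus one is a sequence of integers $n\to\infty$ along which every $\lambda^n\to1$. One exists by Dirichlet's approximation theorem.

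**Lemma 1.** *Suppose that all bases of $Q$ have modulus at most one, and that $|Q(a,b)|\le K(a+b)^j$ for all large $a,b$. Then $\deg q_{\lambda,\lambda'}\le j$ whenever $|\lambda|=|\lambda'|=1$. Moreover, for integers $a_0,b_0$ and $k,l\ge1$, along a return sequence for the unimodular bases,*
$$
n^{-j}Q(a_0+kn,b_0+ln)\to\sum_{|\lambda|=|\lambda'|=1}\lambda^{a_0}\lambda'^{\,b_0}q^{[j]}_{\lambda,\lambda'}(k,l).\tag{1}
$$

*Proof.* The terms with a base of modulus less than one decay exponentially. Thus (1) holds with $j$ replaced by any upper bound on the degrees of the remaining polynomials. Suppose that the largest of these degrees is $h>j$. Then the limit with exponent $h$ is zero for all $a_0,b_0,k,l$. Distinct characters of $\mathbb Z^2$ are linearly independent, so every $q^{[h]}_{\lambda,\lambda'}$ in the sum vanishes. This is a contradiction. ∎

**Lemma 2.** *Let $\chi(s,\mu)$ be a monic polynomial in $\mu$ with coefficients analytic at $s=0$. Suppose that its roots lie in the closed unit disc for all small imaginary $s$. Write $\chi(0,\mu)=(\mu-1)^d\tilde\chi(\mu)$ with $\tilde\chi(1)\neq0$. Then the $d$ roots that tend to one have the form $1-\tau_js+o(s)$ with real $\tau_j$. The lowest homogeneous part of the Taylor series of $\chi(s,1+\nu)$ is $\tilde\chi(1)\prod_{j=1}^d(\nu+\tau_js)$.*

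*Proof.* A nonconstant root that tends to one has a Puiseux expansion $1-cs^\theta+o(|s|^\theta)$ with $c\ne0$ and $\theta>0$. The hypothesis requires $\operatorname{Re}(cs^\theta)\ge0$ for every determination $\arg s\in\pi/2+\pi\mathbb Z$. If $\theta<1$, the arguments of $cs^\theta$ advance in steps smaller than $\pi$, so one of them violates this inequality. If $\theta=1$, it forces $c$ to be real, and $\tau_j=c$. In the remaining cases $\tau_j=0$. The last claim follows by factoring $h^{-d}\chi(hs,1+h\nu)$ over its roots and letting $h\to0$. ∎

The next lemma is a classical alternation argument with Chebyshev rational functions; see [13].

**Lemma 3.** *If $t_1,\dots,t_d>1$ and $q$ is a polynomial of degree at most $d$, then*
$$
\sup_{t>0}\left|\frac{q(t)}{\prod_j(t+t_j)}-\frac{t-1}{t+1}\right|\ge\prod_{j=1}^d\frac{\sqrt{t_j}-1}{\sqrt{t_j}+1}.
$$

*Proof.* We may take $q$ real. Let $\zeta_0=1$, $\zeta_j=\sqrt{t_j}$, and $B(\zeta)=\prod_{j=0}^d(\zeta+\zeta_j)/(\zeta-\zeta_j)$. The even function $(B(\zeta)+B(-\zeta))/2$ equals $E(t)$ with $t=-\zeta^2$. Here $E$ is a polynomial of degree at most $d+1$ divided by $(t+1)\prod_j(t+t_j)$.

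Along the positive imaginary axis, $|B|=1$ and the argument of $B$ changes by $(d+1)\pi$, with real values at both ends. Thus $E=\operatorname{Re}B$ alternates between $1$ and $-1$ at $d+2$ points of $[0,\infty]$.

Let $\Gamma=\prod_{j=1}^d(1-\zeta_j)/(1+\zeta_j)$. As functions of $\zeta$, both $\Gamma E$ and $(t-1)/(t+1)$ have residue one at $\zeta=1$. Hence
$$
\frac{t-1}{t+1}-\Gamma E(t)=\frac{q_0(t)}{\prod_j(t+t_j)},\qquad \deg q_0\le d.
$$
If the supremum were less than $|\Gamma|$, then $q-q_0$ would change sign $d+1$ times, which is impossible. ∎

Lastly, we recall Burnside's trace argument; see [14]. Consider a set of matrices over a field of characteristic zero that is irreducible, meaning that it has no nontrivial common invariant subspace. The unital algebra it generates is simple. The form $\operatorname{tr}(XY)$ is nondegenerate on this algebra, because its kernel is an ideal that does not contain $I$. Choose a basis $X_j$ consisting of products of the given matrices, the empty product included, and let $X_j^*$ be the dual basis. Then every product $X$ satisfies
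$$
X=\sum\nolimits_j\operatorname{tr}(XX_j)X_j^*.\tag{2}
$$

## III. Problem Definition

Consider $N\ge2$ agents on a directed ring, where agent $i$ receives messages from agent $i-1$, modulo $N$. Let $\eta^i=1$ if agent $i$ is active and $\eta^i=0$ if it is passive. The active set $\mathcal V_{\rm a}$ is fixed and nonempty, and the inputs $r^i$ are constant. The target is
$$
\mathsf{avg}^{\rm a}=\frac1{|\mathcal V_{\rm a}|}\sum_{i\in\mathcal V_{\rm a}}r^i.
$$
A lower bound for this static case also applies to the dynamic problem of [1].

A *fixed-gain linear algorithm* prescribes that an agent in mode $p=\eta^i$ runs
$$
\begin{aligned}
\mathcal D\xi^i&=A_p\xi^i+B_py^{i-1}+pJ_1r^i,\qquad \xi^i(0)=pJ_2r^i,\\
y^i&=M_p\xi^i+pJ_3r^i,\\
x^i&=C_p\xi^i+C'_py^{i-1}+pJ_4r^i.
\end{aligned}\tag{3}
$$
Here $y^i\in\mathbb R^m$ is the outgoing message, $x^i\in\mathbb R$ is the estimate, and the state $\xi^i$ has any finite dimension. The real matrices are arbitrary but do not depend on $i$, $N$ or time. An incoming message affects the outgoing one only through the state.

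For constant inputs and zero initial states, both algorithms of [1] have this form with $m=2$, the discrete-time one with a fixed stepsize.

**Assumption 1.** For every $N$ and every nonempty $\mathcal V_{\rm a}$, the network dynamics with $r=0$ has no exponentially growing solution from any initial state. □

This assumption permits conserved quantities and polynomially drifting internal states. It imposes no rate of convergence.

For an integer $g\ge2$, call a ring *$g$-dense* if $|\mathcal V_{\rm a}|\ge N/g$. Define
$$
\mathsf e_g=\sup\ \limsup_{t\to\infty}|x^i(t)-\mathsf{avg}^{\rm a}|,\qquad \mathsf e_\infty=\sup_g\mathsf e_g,
$$
where the first supremum is over all $g$-dense rings, all $r\in[-1,1]^N$, and all agents. The output $x^i\equiv0$ gives $\mathsf e_\infty=1$. An analogue of [1, Theorem 3] for weight-balanced digraphs would give $\mathsf e_\infty=0$.

**Problem 1** (Accuracy over directed rings). Determine how small $\mathsf e_g$ and $\mathsf e_\infty$ can be for algorithms (3) that satisfy Assumption 1. □

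Below, we first prove a lower bound and then construct an algorithm that nearly attains it. We close with some consequences.

## IV. A Lower Bound for Active Average Consensus

Throughout this section, we fix an algorithm (3) that satisfies Assumption 1. Taking transforms gives
$$
\hat y^i=T_p\hat y^{i-1}+p\,f\,r^i,\qquad T_p(s)=M_p(sI-A_p)^{-1}B_p,\tag{4}
$$
where $f$ is a fixed rational vector. An active agent with $r^i=0$ has $\hat x^i=h\hat y^{i-1}$ for a fixed rational row vector $h$.

We describe a ring by the binary word $w=\eta^1\cdots\eta^N$ of length $|w|=N$, and we set
$$
T_w=T_{\eta^N}\cdots T_{\eta^1},\qquad \chi_w(s,\mu)=\det(\mu I-T_w(s)).
$$
Let $\rho_w(s)$ be the largest modulus of a root of $\chi_w(s,\cdot)$.

**Lemma 4.** *There are $s_0>0$ and $0<\underline\tau\le\overline\tau$ such that the following holds for every word $w$ containing a $1$. The coefficients of $\chi_w$ are analytic on $\overline{\mathbb C_+}\cup\{|s|\le s_0\}$, we have $\rho_w\le1$ on $\overline{\mathbb C_+}$, and*
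$$
\rho_w(s)\le e^{\overline\tau|w||s|}\quad(|s|\le s_0),\qquad
\rho_w(s)\le e^{-\underline\tau|w|s}\quad(0\le s\le s_0).\tag{5}
$$

*Proof.* Let $\Omega$ be $\mathbb C_+$ with the eigenvalues of $A_0$ and $A_1$ removed. Suppose that $T_w(s)$ has an eigenvalue $\mu$ with $|\mu|=1$ at some $s\in\Omega$. Then $s$ is an eigenvalue of the network matrix of $w$ in which the link from the last agent to the first is multiplied by $1/\mu$.

An eigenvalue remains in $\mathbb C_+$ when we replace $\mu$ by a nearby root of unity $\mu'$ of order $j\ge2$. Repeat its eigenvector with the factors $1,\mu',\dots,\mu'^{\,j-1}$. This gives an eigenvector for the ring $w^j$, contrary to Assumption 1.

Since $\Omega$ is connected and $T_w\to0$ at infinity, we get $\rho_w<1$ on $\Omega$. The coefficients of $\chi_w$ are therefore rational functions bounded on $\Omega$. They have no poles in $\overline{\mathbb C_+}$, and $\rho_w\le1$ there.

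Choose $s_0$ so that $T_0,T_1$ have no poles in $0<|s|\le s_0$. Choose $K\ge1$ so that $\|T_p\|\le e^K$ on $|s|=s_0$. By (F1), applied to the companion matrix of $\chi_w$, the function $\varphi=|w|^{-1}\log\rho_w$ is subharmonic wherever the coefficients are analytic.

The harmonic function $K\operatorname{Re}(-2s/s_0-s^2/s_0^2)$ is nonnegative on the imaginary axis and at least $K$ on the left half of the circle $|s|=s_0$. By the maximum principle, it dominates $\varphi$ on the left half-disc. This gives the first inequality with $\overline\tau=3K/s_0$.

Finally, choose $\Lambda\ge s_0$ so that $\|T_p(s)\|\le e^{-1}$ for $\operatorname{Re}s\ge\Lambda$. The function $\varphi(s)+\operatorname{Re}s/\Lambda$ is nonpositive on both edges of the strip $0\le\operatorname{Re}s\le\Lambda$, and it tends to $-\infty$ at the ends of the strip. It is thus nonpositive inside. This gives the second inequality with $\underline\tau=1/\Lambda$. ∎

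By Lemma 2, every eigenvalue of $T_w(s)$ that tends to one as $s\to0$ has the form $1-\tau s+o(s)$ with real $\tau$. The number $\tau$ is the group delay of a signal that goes around the ring without attenuation. We call $\tau/|w|$ a *latency* of the ring.

The *latency ratio* $\kappa_g$ is the supremum of all latencies of $g$-dense rings divided by their infimum. We set $\kappa_g=1$ if there are none. Taking small real $s$ of both signs in (5) shows that every latency lies in $[\underline\tau,\overline\tau]$. Therefore,
$$
\kappa_g\le\overline\kappa:=\overline\tau/\underline\tau\qquad\text{for every }g.\tag{6}
$$

Now fix $g$, and let $v=10^{g-1}$ be the word with one active agent followed by $g-1$ passive ones. Put $U=T_1$ and $V=T_v$. Every concatenation of the words $1$ and $v$ is $g$-dense. We first remove possible poles at the origin by a standard invariant-lattice argument.

**Lemma 5.** *After a common rational change of basis, $U$ and $V$ are analytic at $s=0$.*

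*Proof.* Put $U,V$ in block upper triangular form over the field $\mathbb C(s)$, with irreducible diagonal blocks. Consider one diagonal block, of size $m'$. By Lemma 4, the trace of any product on this block is bounded for small $s>0$. It thus belongs to the ring $\mathcal O$ of rational functions analytic at zero. By (2), the pole orders at zero of all products on this block are bounded by one integer $k$.

The $\mathcal O$-module spanned by the columns of these products lies between $\mathcal O^{m'}$ and $s^{-k}\mathcal O^{m'}$. Since $\mathcal O$ is a principal ideal domain, this module is free of rank $m'$. It is invariant, so in one of its bases the blocks of $U$ and $V$ have entries in $\mathcal O$.

Do this for every diagonal block. Then conjugation by $\operatorname{Diag}(I,s^LI,s^{2L}I,\dots)$, with $L$ large, removes the poles of the off-diagonal blocks. ∎

We work in this basis from now on, and we write $U_0=U(0)$ and $V_0=V(0)$. Every product of $U_0$ and $V_0$ has spectral radius at most one. All limits in $n$ are taken along one return sequence for their unimodular eigenvalues.

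An eigenvalue of the loop could approach one as the ring grows without ever being equal to one. This would prevent us from taking limits of steady states. The next lemma inserts a fixed word that rules this out. Its spectral step follows an idea of Omladič and Radjavi [15].

**Lemma 6.** *There are a nonempty product $Z_0$ of $U_0,V_0$ and integers $0\le d\le m$ and $a_0,b_0\ge m$ with the following properties.*

*(i) For all $a,b\ge m$, the polynomial $\det(\mu I-V_0^bU_0^aZ_0)$ is divisible by $(\mu-1)^d$.*

*(ii) For fixed integers $k,l\ge1$ and $(a,b)=(a_0+kn,b_0+ln)$, these polynomials converge. In the limit, the root one has multiplicity exactly $d$.*

*Proof.* Triangularize $U_0,V_0$ over $\mathbb C$ with irreducible diagonal blocks. By (2), the products on each block are bounded in norm by some $K\ge1$. Their closure $\mathcal S$ is a compact semigroup. Call a block *fading* if $0\in\mathcal S$.

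For each fading block, choose a product whose norm on that block is at most $1/(2K^2)$. Let $Z_0$ be a nonempty product that contains all of these as factors. Then $V_0^bU_0^aZ_0$ has norm at most $1/2$ on every fading block.

We claim that on a nonfading block, no $X\in\mathcal S$ has an eigenvalue with $0<|\lambda|<1$. Take an element of $\mathcal S$ of minimal rank. Its powers accumulate at an idempotent $F\in\mathcal S$ of the same positive rank. By minimality, the maps in $F\mathcal SF$ are invertible on the range of $F$. They form a compact semigroup of invertible maps, hence a compact group. So they are unitary for some inner product on this range.

Let $E_\lambda$ be the spectral projectors of $X$. For $Y,Y'\in\mathcal S$ and $j\ge m$, write
$$
FYX^jY'F=\sum_{\lambda\ne0}FYX^jE_\lambda Y'F=\sum_{\lambda\ne0}\lambda^jq_\lambda(j),
$$
where the $q_\lambda$ are matrix polynomials. The squared Frobenius norm of this unitary map does not depend on $j$. Let $\varrho$ be the least $|\lambda|$ with $q_\lambda\neq0$. In the squared norm, the polynomial that multiplies $\varrho^{2j}$ is $\sum_{|\lambda|=\varrho}\|q_\lambda(j)\|^2$, which is nonzero. Thus $\varrho=1$.

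Consequently, an eigenvalue with $0<|\lambda|<1$ would satisfy $FYX^mE_\lambda Y'F=0$ for all $Y,Y'$. By irreducibility, the ranges of the maps $Y'F$ span the block, and the maps $FY$ have trivial common kernel. Then $X^mE_\lambda=0$, which is impossible. This proves the claim.

Let $d$ be the least multiplicity of the eigenvalue one of $V_0^bU_0^aZ_0$ over $a,b\ge m$, and let it be attained at $(a_0,b_0)$. This gives (i).

Since powers are bounded on each block, the unimodular eigenvalues of $U_0$ and $V_0$ are semisimple there. By the claim, the matrices in (ii) converge on every nonfading block to $V_0^{b_0}U_0^{a_0}Z_0$. On every fading block, they converge to a matrix of norm at most $1/2$. This gives (ii). ∎

Let $z$ be the concatenation of the words $1$ and $v$ that corresponds to $Z_0$, and let $Z=T_z$. Our examples are the $g$-dense rings
$$
w(a,b)=z\,1^a\,v^b,\qquad T_{w(a,b)}=V^bU^aZ.\tag{7}
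$$

Multiplication by $U$ acts on power series truncated at a fixed order as a block triangular matrix with diagonal blocks $U_0$. Hence each Taylor coefficient of $U^a$ and of $\sum_{j<a}U^j$ is an exponential polynomial for large $a$. The same holds for $V$. Any fixed polynomial in these coefficients is then an exponential polynomial for large $a,b$. Its bases are products, possibly empty, of eigenvalues of $U_0$ and $V_0$. They have modulus at most one, and our return sequence serves for the unimodular ones.

**Lemma 7.** *For $a,b\ge m$, we have $\chi_{w(a,b)}(s,1)=P(a,b)s^d+O(s^{d+1})$, where $P(a,b)=O((a+b)^d)$. There are $\Pi\ne0$ and real $t_1,\dots,t_d\ge g/\kappa_g$ such that, for all integers $k,l\ge1$,*
$$
n^{-d}P(a_0+kn,b_0+ln)\to\Pi\prod_{j=1}^d(k+t_jl).\tag{8}
$$

*Proof.* The order of vanishing follows from Lemmas 2 and 6(i). We prove the rest in three steps.

*Step 1: the scaling limit.* Let $\psi=\sum_j\psi_j(a,b)s^j$ be the coefficient of $\mu^{m-\ell}$ in $\chi_{w(a,b)}$. In terms of exterior powers,
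$$
\psi=(-1)^\ell\operatorname{tr}\big[(\wedge^\ell V)^b(\wedge^\ell U)^a(\wedge^\ell Z)\big].
$$
By (5), we have $|\psi|\le2^me^{m\overline\tau|w||s|}$ for $|s|\le s_0$. Cauchy's estimate on $|s|=s_0/|w|$ gives $\psi_j=O((a+b)^j)$. This proves the bound on $P$.

Fix unimodular bases $\lambda,\lambda'$, and let $q_j$ be the polynomial that multiplies $\lambda^a\lambda'^{\,b}$ in $\psi_j$. Lemma 1 gives $\deg q_j\le j$. Define the formal power series $\Psi(\alpha,\beta)=\sum_jq_j^{[j]}(\alpha,\beta)$.

Let $\pi(\cdot,s)$ be the characteristic polynomial of $\wedge^\ell U(s)$, and let $S$ be the shift $a\mapsto a+1$. The Cayley–Hamilton theorem gives $\pi(S,s)\psi=0$. At each power of $s$, this is an identity between exponential polynomials. It therefore holds for each pair of bases separately:
$$
\pi(\lambda e^{\partial_a},s)\sum\nolimits_jq_j(a,b)s^j=0.\tag{9}
$$

Define the grade of a monomial as its degree in $s$ minus its degree in $(a,b)$. The series in (9) has nonnegative grades, and its part of grade zero is $\Psi(as,bs)$. Both $\partial_a$ and multiplication by $s$ raise the grade by one. Let $\pi_0(u,s)$ be the lowest nonzero homogeneous part of $\pi(\lambda e^u,s)$. The part of (9) of grade $\deg\pi_0$ gives
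$$
\pi_0(\partial_\alpha,1)\Psi=0.
$$

Thus $\Psi$ satisfies a nontrivial linear differential equation with constant coefficients in $\alpha$. The same argument applies to $\beta$. It follows that $\Psi$ is a finite sum of polynomials times exponentials $e^{\theta\alpha+\theta'\beta}$.

Add the finitely many series $\Psi$ with the weights $\lambda^{a_0}\lambda'^{\,b_0}$, and do this for each $\ell$. We obtain a monic polynomial $G(\alpha,\beta;\mu)$ in $\mu$ whose coefficients are such finite sums. For $w_n=w(a_0+kn,b_0+ln)$,
$$
\chi_{w_n}(\sigma/n,\mu)\to G(k\sigma,l\sigma;\mu)\tag{10}
$$
locally uniformly. Indeed, the Taylor coefficients converge by (1), and the functions are locally uniformly bounded by (5).

*Step 2: a determinantal form.* By Lemma 4, (10) and continuity, the roots of $G(\mathrm i\alpha,\mathrm i\beta;\cdot)$ lie in the closed unit disc for all real $\alpha,\beta$ with $\alpha\beta\ge0$. In particular, its coefficients are bounded on every line through the origin with positive slope.

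A sum of polynomials times distinct exponentials that is bounded on the real line has constant polynomials and imaginary exponents. We apply this on lines of generic positive slope. It shows that the coefficients of $G$ are linear combinations of exponentials $e^{\theta\alpha+\theta'\beta}$ with real $\theta,\theta'$.

Choose real $L\to\infty$ along which all the numbers $e^{\mathrm i(\theta+\theta')L}$ tend to one. Then
$$
G(\mathrm i(\alpha+L),\mathrm i(\beta+L);\mu)\to G(\mathrm i\alpha,\mathrm i\beta;\mu).
$$
Hence the roots lie in the closed unit disc for *all* real $\alpha,\beta$.

By Lemma 6(ii), $G(0,0;\mu)=(\mu-1)^d\tilde G(\mu)$ with $\tilde G(1)\ne0$. Apply Lemma 2 to $G(\sigma\alpha,\sigma\beta;\mu)$ for each real pair $(\alpha,\beta)$. It shows that the Taylor series of $G(\alpha,\beta;1+\nu)$ starts in degree $d$ with $\tilde G(1)H$, where $H$ satisfies the hypotheses of (F2). Therefore,
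$$
H(\alpha,\beta,\nu)=\det(\nu I+\alpha D_1+\beta D_2)
$$
with real symmetric $D_1,D_2$. If $d=0$, we read this as $H=1$, and (8) follows from (10).

*Step 3: locating the factors.* For large $n$, the root one of $\chi_{w_n}(0,\cdot)$ has multiplicity exactly $d$. Let $\tau_1(w_n),\dots,\tau_d(w_n)$ be the corresponding group delays. Comparing the parts of degree $d$ in (10), with $\mu=1+\nu$, gives
$$
\prod\nolimits_j\big(\nu+\tau_j(w_n)/n\big)\to\det(\nu I+kD_1+lD_2).
$$

Let $\tau_*\ge\underline\tau$ be the infimum of the latencies of $g$-dense rings. Since $|w_n|/n\to k+gl$, the eigenvalues of $kD_1+lD_2$ lie between $\tau_*(k+gl)$ and $\kappa_g\tau_*(k+gl)$. Letting $k/l$ tend to infinity and to zero yields
$$
\tau_*I\preceq D_1\preceq\kappa_g\tau_*I,\qquad D_2\succeq g\tau_*I.
$$
So the eigenvalues $t_j$ of $D_1^{-1/2}D_2D_1^{-1/2}$ are at least $g/\kappa_g$. By (10), the limit in (8) is
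$$
\tilde G(1)H(k,l,0)=\tilde G(1)\det D_1\prod\nolimits_j(k+t_jl).\qquad∎
$$

We can now bound the error of every algorithm in the class.

**Theorem 8.** *Let algorithm (3), in continuous or discrete time, use messages in $\mathbb R^m$ and satisfy Assumption 1. For every integer $g\ge2$ with $g>\kappa_g$,*
$$
\mathsf e_g\ge\left(\frac{\sqrt g-\sqrt{\kappa_g}}{\sqrt g+\sqrt{\kappa_g}}\right)^{m}.\tag{11}
$$
*Moreover, $\mathsf e_\infty\ge1$.*

*Proof.* We may assume $\mathsf e_g<\infty$. On the ring (7), give the active agents the input $0$ in $z$, the input $1$ in $1^a$, and the input $-1$ in $v^b$. Agent $1$ is active and has input zero. Its estimate is bounded, and $|\bar x^1-\mathsf{avg}^{\rm a}|\le\mathsf e_g$. Solving (4) around the ring gives
$$
s\hat x^1\,\chi_w(s,1)=s\,h\operatorname{adj}(I-V^bU^aZ)\Big(V^b\sum_{j<a}U^jf-\sum_{j<b}V^jT_0^{g-1}f\Big).
$$

Let $Q(a,b)$ be the coefficient of $s^d$ on either side. From the left side and Lemma 7,
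$$
Q=\bar x^1P=O((a+b)^d).
$$
On the right side, the vectors $h$, $f$ and $T_0^{g-1}f$ have fixed pole orders at zero. So only a fixed number of Taylor coefficients of the other factors contribute, and $Q$ is an exponential polynomial for large $a,b$.

By Lemma 1, $n^{-d}Q(a_0+kn,b_0+ln)$ tends to $Q_*(k,l)$, where $Q_*$ is zero or a homogeneous polynomial of degree $d$. With $t=k/l$, Lemma 7 now gives
$$
\bar x^1\to\frac{Q_*(t,1)}{\Pi\prod_j(t+t_j)},\qquad \mathsf{avg}^{\rm a}\to\frac{t-1}{t+1}.
$$

These limits differ by at most $\mathsf e_g$ for every positive rational $t$, and hence for every $t>0$. Since $d\le m$ and $t_j\ge g/\kappa_g>1$, Lemma 3 gives (11).

Finally, (6) and (11) give $\mathsf e_g\ge1-2m\sqrt{\overline\kappa/g}$ for $g>\overline\kappa$. Letting $g\to\infty$ proves $\mathsf e_\infty\ge1$. ∎

The state dimension does not appear in (11). Additional memory can weaken this bound only by increasing the latency ratio. Also, the agent that errs in the proof is active, so the bound holds even if passive agents are only required to relay.

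## V. A Nearly Optimal Active Average Consensus Algorithm

Our construction gives passive agents a small positive weight, as the weighted protocol of [4] permits. It then reduces the resulting bias by Chebyshev iteration, with one dynamic consensus filter [5] for each step.

Fix integers $m\ge1$ and $g\ge2$, and a real number $1\le\kappa<g$. Set
$$
\varepsilon=\frac{g/\kappa-1}{g-1}\in(0,1],\qquad \omega^i=\eta^i+\varepsilon(1-\eta^i).
$$
Let $\vartheta_1,\dots,\vartheta_m$ be the zeros of the Chebyshev polynomial of degree $m$ for the interval $[\kappa/g,1]$. With $x_0^i=0$, agent $i$ runs, for $k=1,\dots,m$,
$$
\begin{aligned}
y_k^i&=\eta^i(r^i-x_{k-1}^i)+\xi_k^i/\omega^i,\\
\mathcal D\xi_k^i&=\tfrac{\varepsilon}{2}(y_k^{i-1}-y_k^i),\qquad \xi_k^i(0)=0,\\
x_k^i&=x_{k-1}^i+y_k^i/\vartheta_k.
\end{aligned}\tag{12}
$$
It sends $(y_1^i,\dots,y_m^i)$ and outputs $x^i=x_m^i$. Eliminating the intermediate variables in order shows that (12) has the form (3).

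**Theorem 9.** *In continuous and discrete time, algorithm (12) satisfies Assumption 1 and has $\kappa_g=\kappa$. With $\gamma=(\sqrt g-\sqrt\kappa)/(\sqrt g+\sqrt\kappa)$, its error satisfies*
$$
\mathsf e_g\le\frac{2\gamma^m}{1+\gamma^{2m}}.\tag{13}
$$

*Proof.* Let $\mathsf L$ be the Laplacian of the ring and $W=\operatorname{Diag}(\omega^1,\dots,\omega^N)$. The network matrix is block triangular with diagonal blocks $-\frac\varepsilon2\mathsf LW^{-1}$. The matrix $I-\frac\varepsilon2\mathsf LW^{-1}$ is column stochastic and irreducible, and it has a positive diagonal. Hence Assumption 1 holds in both time domains. Moreover, each stage is exponentially stable on the invariant subspace $\sum_i\xi_k^i=0$.

Suppose that all $x_{k-1}^i$ converge to a common value $\bar x_{k-1}$. Then $\xi_k$ converges and $\mathsf Ly_k\to0$, so all $y_k^i$ have a common limit. Since $\sum_i\omega^iy_k^i=\sum_i\eta^i(r^i-x_{k-1}^i)$, this limit is $\vartheta(\mathsf{avg}^{\rm a}-\bar x_{k-1})$, where
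$$
\vartheta=\frac{|\mathcal V_{\rm a}|}{\sum_i\omega^i}.
$$
By induction,
$$
\mathsf{avg}^{\rm a}-\bar x_m=\mathsf{avg}^{\rm a}\prod_{k=1}^m(1-\vartheta/\vartheta_k).
$$
On a $g$-dense ring, $\vartheta\in[\kappa/g,1]$. The maximum modulus of this normalized Chebyshev polynomial on that interval is $2\gamma^m/(1+\gamma^{2m})$, which proves (13).

Lastly, $T_{\eta^i}$ is lower triangular with diagonal entries $(1+2\omega^is/\varepsilon)^{-1}$. Every latency of the ring therefore equals $2\sum_i\omega^i/(\varepsilon N)$. Over $g$-dense rings, its extreme values are $2/(\varepsilon\kappa)$ and $2/\varepsilon$. ∎

Theorems 8 and 9 place the best error under the constraint $\kappa_g\le\kappa<g$ between $\gamma^m$ and $2\gamma^m$. In particular, for $g\ge4\kappa$, the number of scalars per message needed for an error $\epsilon\le1/2$ is
$$
\Theta\big(\sqrt{g/\kappa}\,\log(1/\epsilon)\big).
$$

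In continuous time, we may replace $y_k^{i-1}-y_k^i$ in (12) by $\sum_j\mathsf a_{ij}(y_k^j-y_k^i)$, where $\mathsf a_{ij}$ are the weights of any strongly connected weight-balanced digraph. Then $-\mathsf LW^{-1}$ is an irreducible Metzler matrix with zero column sums, and the proof of (13) applies as before. Thus (13) also holds over all these digraphs when at least a fraction $1/g$ of the agents is active.

## VI. Consequences for Containment Control and Distributed Optimization

In the containment scheme of [1, Lemma 7], each active follower uses the centroid of the leaders it observes as its input. All followers then track the average $\bar{\mathbf x}_L$ of these centroids.

**Corollary 10.** *Let the followers run, in each coordinate, an algorithm (3) that satisfies Assumption 1. Consider two static leaders at $\pm\mathbf p$. The supremum of $\limsup_{t\to\infty}\|\mathbf x^i(t)-\bar{\mathbf x}_L\|$ over directed rings, observation patterns and followers is at least $\|\mathbf p\|$, half the diameter of the leaders' convex hull.*

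*Proof.* The asymptotic error is a convex function of $r$. Hence inputs in $\{-1,1\}^N$ suffice in the definition of $\mathsf e_\infty$. Let active follower $i$ observe only the leader at $r^i\mathbf p$, and apply Theorem 8. ∎

This limit concerns tracking $\bar{\mathbf x}_L$. Reaching some point of the hull remains possible, since a passive follower can copy its predecessor.

The next result shows that a longer communication range does not restore exactness.

**Corollary 11.** *Fix $R\ge1$. Let the update, initialization and output of each agent $i$ be linear in the states and active inputs of agents $i-R,\dots,i$, with the initialization using inputs only. Let the coefficients be the same fixed functions of the modes of these agents for all $i$ and $N$. If Assumption 1 holds, then $\mathsf e_\infty\ge1$.*

*Proof.* Consider rings made of cells of $R+1$ consecutive agents, in which only the first agent of a cell may be active. The $R$ agents before each cell are passive. Thus a cell is affected only by its own state, mode and input, and by the state of the preceding cell. Take its full state as its message, and the estimate of its last agent as its output. The cells then run an algorithm (3) that satisfies Assumption 1, and Theorem 8 applies. ∎

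The active average minimizes the sum of the convex costs $\frac12\eta^i(x-r^i)^2$. Their gradients and proximal maps are linear in $x$ and $\eta^ir^i$. Corollary 11 therefore covers optimization methods that start from zero and use, in each iteration, a fixed number of communication rounds, gradient or proximal evaluations, and linear combinations with fixed coefficients. Gradient tracking [16] is one example. For every choice of common parameters independent of $N$, such a method has an exponentially growing solution or fails to converge to the minimizer on some directed ring. Over undirected graphs, in contrast, network-independent stepsizes exist [17].

Lastly, smooth nonlinear processing of the inputs does not help under the following local conditions.

**Corollary 12.** *Replace the linear maps in (3) by mode-dependent continuously differentiable maps of the same arguments that vanish at the origin. The following conditions cannot both hold for every directed ring with a nonempty active set:*

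*(i) For $r=0$, the origin is Lyapunov stable.*

*(ii) There is a function $c(t)\to0$, which may depend on the ring and its active set, such that $|x^i(t)-\mathsf{avg}^{\rm a}|\le c(t)\|r\|$ for all $i$, all $t$, and all sufficiently small $r$.*

*Proof.* By (i) and Lyapunov's indirect method, the linearization satisfies Assumption 1. For fixed $t$, its output is the derivative of the nonlinear output with respect to $r$ at $r=0$, applied to $r$. It therefore satisfies the bound in (ii). This gives $\mathsf e_\infty=0$, contrary to Theorem 8. ∎

The ratio method of [2] lies outside this corollary. Its denominator filter is driven by the modes even when all inputs are zero.

## VII. Conclusion

We showed that the exact convergence proved in [1] for undirected graphs cannot be extended to directed rings by any fixed-gain linear algorithm (3) that satisfies Assumption 1. When a fraction $1/g$ of the agents is active and the latency ratio is at most $\kappa<g$, we determined the optimal asymptotic error within a factor of two. Our proof gives no explicit bound on the size of the rings on which the error appears. It also does not cover time-varying gains, distinguished agents, or two-way links with unequal weights.
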